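# On the limits of error estimation in discriminant analysis with an unknown covariance matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well the true error of a classifier can be estimated from its own training sample. The two classes are Gaussian with a common unknown covariance matrix, and there are $p$ features and $n$ observations, with comparable class sizes. The estimator may be tailored to the classification rule. For linear discriminant analysis on at most $k\ge2$ selected features, and for the least favourable selection method, the minimax mean squared error has order $\min\{1,k\log(ep/k)/n\}$. Resubstitution attains this order. Hence, under the Kolmogorov condition $p/n\to J>0$, however small $J$ is, some linear rules have no uniformly consistent error estimator, even when the means are known. In the same limit, with equally likely classes, there are nonlinear rules for which no estimator has smaller worst-case risk than the constant $1/2$. There are also rules for which no $[0,1]$-valued estimator has uniformly vanishing bias, which cannot happen when the covariance matrix is known. Finally, let the covariance matrix follow a known directed acyclic graph, and average the risk over equal class sizes between $N\ge p$ and $2N$. Then, in the Kolmogorov limit, all rules have uniformly consistent error estimators if and only if the graph has $o(p^2)$ edges. The unfavourable rules are constructed for the purpose.

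AMS (2000) *subject classification.* Primary 62H30; Secondary 62C20.

*Keywords and phrases.* Error estimation, feature selection, Kolmogorov asymptotics, minimax lower bound, resubstitution, unknown covariance matrix.

## 1 Introduction

*1.1. Error estimation in high dimensions.* When the number of features is comparable to the sample size, the training error of a classifier is a poor guide to its true error. For linear discriminant analysis (LDA) the discrepancy can be computed and removed. Zollanvari, Braga-Neto and Dougherty (2011) found the moments of resubstitution and leave-one-out in the Kolmogorov limit, where $p$ and $n$ grow in proportion. Zollanvari and Genton (2013) treated the plug-in and smoothed resubstitution estimators and found the smoothing that cancels the limiting bias. They assumed a known covariance matrix. Their stated aim was to construct accurate high-dimensional error estimators, and they proposed two extensions: to an unknown covariance matrix, and to other classifiers. We show that the two extensions cannot be carried out together in general, and we measure the obstruction.

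*1.2. Why an unknown covariance matrix?* Work on particular rules suggests that an unknown covariance matrix only makes the calculations harder. Estimators that are accurate in the Kolmogorov limit exist for ordinary LDA (Tonda, Nakagawa and Wakaki, 2017) and for regularized LDA (Zollanvari and Dougherty, 2015). Approximate leave-one-out formulas cover a range of penalized convex methods (Rahnama Rad and Maleki, 2020). One might therefore expect every linear rule to have its own correction under the Gaussian model. This expectation is false.

*1.3. Why arbitrary rules?* In applications such as genomics, LDA is usually the last step of a procedure that begins with feature selection. Selection biases the apparent error (Ambroise and McLachlan, 2002), and simulations show that cross-validation then tracks the true error poorly (Hanczar, Hua and Dougherty, 2007). Such findings concern particular estimators and leave open whether a better one exists. We therefore let the estimator know the whole procedure, and we ask what can be guaranteed without assumptions on the selection method.

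*1.4. Results and earlier work.* Our main result is Theorem 3.3. For LDA on at most $k$ selected features, the best mean squared error that can be guaranteed has order $\min\{1,k\log(ep/k)/n\}$. This is the order that Vapnik–Chervonenkis theory gives for resubstitution under any distribution. Thus, for the worst selection method, knowing the method, the Gaussian form of the classes and their means improves on resubstitution by at most a constant factor. Theorem 3.4 gives an explicit rule with a large lower bound when $p\ge n+3$. Theorems 3.6 and 3.7 treat the mean squared error and the bias for arbitrary rules. Theorem 4.1 shows how much covariance structure restores consistency, on average over sample sizes.

Earlier negative results are of a different kind. Kearns and Ron (1999) gave rules for which leave-one-out is inaccurate. Luo and Barber (2024) studied assumption-free tests that treat the rule as a black box. The closest work is that of Gastpar, Nachum, Shafer and Weinberger (2024), who proved impossibility results for rule-dependent estimators in overparameterized problems. Our main theorem holds in the classical Gaussian model, with any fixed number of observations per feature. Lower bounds for selected normal means appear in Sackrowitz and Samuel-Cahn (1986) and Wang, Lei and Fienberg (2016). In our lower bounds the means are known.

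We borrow several tools. The abrupt change of the posterior in a regression with a discrete prior is the all-or-nothing phenomenon (Reeves, Xu and Zadik, 2019). Sections 3.5 and 3.6 use threshold decoding (Shannon, 1957) and the resolvability argument of Han and Verdú (1993). The upper bounds on bias apply sample amplification (Axelrod et al., 2020, 2024), and those papers also bound amplification from below. The upper bound in Section 4 uses the telescoping of mutual information due to Montanari (2008) and Raghavendra and Tan (2012).

*1.5. Organization of the paper.* Section 2 gives the definitions. Section 3 proves a theorem on ties in a posterior distribution and then the results for an unrestricted covariance matrix. Section 4 treats structured covariance matrices. Sections 5 and 6 discuss the results and their limitations.

## 2 Rules, true error, and its estimators

*2.1. Rules and their true error.* The sample $\mathcal X$ consists of $n_i\ge2$ independent observations from $\Pi_i=N(\mu_i,\Sigma)$ in $\mathbb R^p$, $i=0,1$, where $\Sigma$ is positive definite. Put $n=n_0+n_1$, $\theta=(\mu_0,\mu_1,\Sigma)$ and $\delta^2=(\mu_0-\mu_1)^T\Sigma^{-1}(\mu_0-\mu_1)$. Throughout, $\min(n_0,n_1)\ge\kappa n$ for a fixed $\kappa>0$. The letters $c,C$ denote positive constants that depend only on $\kappa$. By the Kolmogorov asymptotic conditions (k.a.c.) we mean $n\to\infty$ and $p/n\to J\in(0,\infty)$.

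A *rule* assigns to $\mathcal X$ a classifier $\psi:\mathbb R^p\to\{0,1\}$, in a jointly measurable way. With known class probabilities $\alpha_0,\alpha_1$, its true error is
$$\epsilon=\alpha_0\Pi_0(\psi=1)+\alpha_1\Pi_1(\psi=0).$$
For a linear classifier $\psi(x)=I\{w^Tx+b\le0\}$ with $w\ne0$,
$$\epsilon=\alpha_0\Phi(-m_0/\sigma)+\alpha_1\Phi(-m_1/\sigma),\tag{2.1}$$
where $m_0=w^T\mu_0+b$, $m_1=-w^T\mu_1-b$ and $\sigma^2=w^T\Sigma w$. We write $\epsilon_\delta=\Phi(-\delta/2)$, which is the Bayes error when $\alpha_0=\alpha_1$.

*2.2. Three classes of rules.* Let $\mathcal A$ be the class of all rules. Let $\mathcal L_k$ consist of the rules that always return a linear classifier with at most $k$ nonzero weights. Let $\mathcal F_k\subset\mathcal L_k$ consist of the rules that choose a set $S$ of at most $k$ features, as any function of $\mathcal X$, and then assign $x$ to class 1 when Anderson's statistic
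$$W(x)=\Big(x_S-\frac{\bar X_{0,S}+\bar X_{1,S}}2\Big)^T\hat\Sigma_S^{-1}(\bar X_{0,S}-\bar X_{1,S})$$
is at most zero. Here $\hat\Sigma_S$ is the pooled sample covariance matrix of the chosen features. A pseudo-inverse is used if it is singular.

*2.3. Error estimators.* An estimator $\hat\epsilon$ is a measurable function of $\mathcal X$ with values in $[0,1]$. It may depend on the rule in any way. Randomized estimators are covered, since averaging over their randomness preserves the bias and does not increase the mean squared error. Resubstitution is $\hat\epsilon_r=\alpha_0\hat\epsilon_r^0+\alpha_1\hat\epsilon_r^1$, where $\hat\epsilon_r^i$ is the fraction of misclassified training points of class $i$. Define
$$R(\mathcal C)=\sup_{\text{rule}\in\mathcal C}\ \inf_{\hat\epsilon}\ \sup_\theta \mathrm E_\theta(\hat\epsilon-\epsilon)^2,\qquad
\mathrm{Bias}^*=\sup_{\text{rule}\in\mathcal A}\ \inf_{\hat\epsilon}\ \sup_\theta|\mathrm E_\theta(\hat\epsilon-\epsilon)|.$$
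We write $R_\delta(\mathcal C)$ when the last supremum is restricted to Mahalanobis distance $\delta$.

For any prior on $\theta$ and any estimator,
$$\sup_\theta \mathrm E_\theta(\hat\epsilon-\epsilon)^2\ge \mathrm E\,\mathrm{Var}(\epsilon\mid\mathcal X).\tag{2.2}$$
Suppose that a set of parameters has posterior probability $q$, and that an interval of length $\gamma$ separates the values of $\epsilon$ on this set from its values elsewhere in the support. Then
$$\mathrm{Var}(\epsilon\mid\mathcal X)\ge q(1-q)\gamma^2.\tag{2.3}$$
All our priors keep $\mu_0$ and $\mu_1$ fixed, so all our lower bounds hold when the means are known.

## 3 Novel results

*3.1. A theorem on ties in the posterior.* A *channel* consists of points $\xi_1,\dots,\xi_M$ in a Euclidean space, $M\ge3$, and a uniformly distributed index $a$. Its output at time $t$ is $Y_t=t\xi_a+Z_t$, where $Z$ is an independent standard Brownian motion. Thus $Y_t/\sqrt t$ is $\sqrt t\,\xi_a$ plus standard normal noise. The posterior of $a$ given $Y_t$, or equivalently given the path up to time $t$, is
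$$\pi_t(b)\propto\exp(\xi_b^TY_t-t\|\xi_b\|^2/2).$$
Let $\tau=\inf\{t:\max_b\pi_t(b)\ge1/2\}$. We say that there is an *$\eta$-tie at $b$* at time $t$ if $|\pi_t(b)-1/2|\le\eta$.

**Theorem 3.1.** *Let $0<t_-<t_+$ and $\rho,\eta>0$. Put $h=5\eta^2/\rho^2$ and*
$$\mathcal T=\{t_-,\,t_-+h,\,t_-+2h,\dots\}\cap[t_-,t_++h].$$
*Consider $L$ independent channels, each of diameter at most $\rho$ and each satisfying $P(t_-\le\tau\le t_+)\ge3/4$. Read them at independent times drawn uniformly from $\mathcal T$. The probability that none shows an $\eta$-tie is at most $\exp\{-L/(2|\mathcal T|)\}$.*

*Proof.* Consider one channel and put $\bar\xi_t=\sum_b\pi_t(b)\xi_b$. The innovation process $\tilde Z_t=Y_t-\int_0^t\bar\xi_s\,ds$ is a Brownian motion in the filtration of $Y$ (Liptser and Shiryaev, 2001). Itô's formula gives
$$d\pi_t(b)=\pi_t(b)(\xi_b-\bar\xi_t)^Td\tilde Z_t.$$
Since $\|\xi_b-\bar\xi_t\|\le\{1-\pi_t(b)\}\rho$, each $\pi_t(b)$ is a continuous martingale whose quadratic variation grows at rate at most $\rho^2/16$.

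On the event $t_-\le\tau\le t_+$, choose $b$ with $\pi_\tau(b)=1/2$, and let $\tau'$ be the first point of $\mathcal T$ not smaller than $\tau$. Then $\tau'-\tau\le h$. By optional stopping and Chebyshev's inequality, the conditional probability that $|\pi_{\tau'}(b)-1/2|>\eta$ is at most $h\rho^2/(16\eta^2)<1/3$.

So with probability at least $1/2$ there is a tie at some point of $\mathcal T$. A uniformly drawn time therefore shows a tie with probability at least $1/(2|\mathcal T|)$. The result follows by independence. ∎

*3.2. Ties in a discrimination problem.* We now place many channels inside one covariance matrix. Let $s\ge1$ and $M\ge16$ be integers, and put $\lambda=\log M$ and $L=\lceil4000\lambda\rceil$. Among the features single out a signal $x_0$, predictors $u=(u_1,\dots,u_r)^T$ and responses $y_1,\dots,y_L$. Here and below, unused features are independent standard normal variables in both classes.

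For each $j$, let $\mathcal H_j$ be a family of $M$ subsets of $\{1,\dots,r\}$ of size $s$, any two of which share at most $s/2$ elements. Let $v_A$ be the indicator vector of $A$ divided by $\sqrt s$. Given numbers $t_j>0$ and sets $A_j\in\mathcal H_j$, let
$$x_0\sim N(\pm\tfrac12,1),\qquad u\sim N(0,I),\qquad y_j=\sqrt{t_j}\,v_{A_j}^Tu+z_j.\tag{3.1}$$
The plus sign refers to class 0, the $z_j$ are standard normal, and $x_0,u,z_1,\dots,z_L$ are independent. In a second version of the model, the observed features are
$$x_0,\qquad \tilde u_l=u_l+x_0/\sqrt s,\qquad \tilde y_j=y_j+x_0.\tag{3.2}$$
In both versions $\delta=1$, and the means do not depend on the $A_j$ or the $t_j$. Our prior makes the $A_j$ independent and uniform. The $t_j$ are known to the rule and to the estimator.

**Lemma 3.2.** *There is $c_0>0$, depending only on $\kappa$, with the following property. If $s+\lambda\le c_0n_*$, there is a distribution of $(t_1,\dots,t_L)$, depending only on $n_*$ and $M$, such that for all sample sizes with $n_*\le n\le2n_*$,*
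$$\mathrm E\,\mathrm{Var}(\epsilon\mid\mathcal X,t_1,\dots,t_L)\ge c\lambda/n_*$$
*holds* (a) *for a rule in $\mathcal L_p$ in model* (3.1), *and* (b) *for a rule in $\mathcal F_{s+1}$ in model* (3.2).

*Proof.* The two models differ by a known invertible linear map, so they give the same posterior. Let $U$ be the $n\times r$ matrix of values of $u$. Given $U$, the responses are independent channels. The $j$th has points $Uv_A$, $A\in\mathcal H_j$, and is read at time $t_j$. Its posterior is the posterior of $A_j$ given $\mathcal X$.

*Step 1: a tie is likely.* Distinct sets in one family satisfy $\|v_A-v_{A'}\|\ge1$. Chi-square tail bounds and a union bound over at most $LM^2$ pairs show that, if $c_0$ is small, then with probability at least $0.99$
$$\|Uv_A\|^2\le4n_*,\qquad\|U(v_A-v_{A'})\|^2\ge n_*/2$$
for all such sets. Fix such a $U$, and put $t_-=\lambda/(64n_*)$ and $t_+=32\lambda/n_*$.

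The Kullback–Leibler divergence of $\pi_t$ from the uniform distribution is a nonnegative submartingale. Its mean is the mutual information between $a$ and $Y_t$, which is at most $t\max_b\|\xi_b\|^2/2\le2n_*t$. At time $\tau$ the divergence is at least $\lambda/2-\log2\ge\lambda/4$. Doob's inequality gives
$$P(\tau\le t_-)\le8n_*t_-/\lambda=1/8.$$

Next, $1-\pi_t(a)\le\sum_{b\ne a}\{\pi_t(b)/\pi_t(a)\}^{1/2}$. Given $a$, the $b$th term has mean $\exp(-t\|\xi_a-\xi_b\|^2/8)$. Hence $\mathrm E\{1-\pi_{t_+}(a)\}\le Me^{-2\lambda}\le1/16$, and $P(\tau>t_+)\le1/8$.

Theorem 3.1 now applies with $\eta=1/6$ and $\rho^2=16n_*$. Here $|\mathcal T|\le3687\lambda+2\le L$ and $\max\mathcal T\le33c_0$. Draw the $t_j$ independently and uniformly from $\mathcal T$. A tie then occurs with probability at least $0.99(1-e^{-1/2})>0.38$.

When a tie occurs, let $(j,A)$ be the first pair, in a fixed order, with
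$$1/3\le P(A_j=A\mid\mathcal X)\le2/3,$$
and write $t=t_j$. This pair is a function of the sample. If there is no tie, both rules apply LDA to $x_0$ alone.

*Step 2: part* (a). Use the classifier $I\{x_0+y_j+v_A^Tu\le0\}$. In (2.1) we have $m_0=m_1=1/2$ and
$$\sigma^2=3+t+2\sqrt t\,v_A^Tv_{A_j}.$$
The inner product is 1 if $A_j=A$ and lies in $[0,1/2]$ otherwise. So the errors in these two cases are separated by $c\sqrt t$. Since $t\ge t_-$, (2.3) proves (a).

*Step 3: part* (b). Select $S=\{\tilde y_j\}\cup\{\tilde u_l:l\in A\}$ and apply LDA. In $\mathbb R^S$, let $e$ be the coordinate vector of $\tilde y_j$. Let $\bar v_{A'}$ have the entries of $v_{A'}$ on $A$ and a zero at $\tilde y_j$. Put $g=e+\bar v_A$, so that $\|g\|^2=2$. The class means on $S$ are $\pm g/2$. If $A_j=A'$, the covariance matrix on $S$ is
$$\Sigma_S(A')=I+gg^T+t\,ee^T+\sqrt t\,(e\bar v_{A'}^T+\bar v_{A'}e^T).$$
It is within $3\sqrt t$ of $I+gg^T$ in operator norm.

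Fix a small absolute constant $\zeta$. Let $\mathcal G$ be the event that, for all $LM$ candidate sets $S$, the sample means are within $\zeta$ of $\pm g/2$ and $\|\hat\Sigma_S-I-gg^T\|\le\zeta$. This event depends only on the sample. Once $3\sqrt{33c_0}\le\zeta/2$, each candidate fails with probability at most $C\exp(Cs-c\zeta^2n)$, by the usual bounds for Gaussian sample means and covariance matrices (Vershynin, 2018, Theorem 4.6.1). For small $c_0$, therefore, $P_\theta(\mathcal G)\ge0.99$ throughout the support of the prior.

On $\mathcal G$, the weight vector $w$ of LDA is within $C\zeta$ of $(I+gg^T)^{-1}g=g/3$. The margins $m_0,m_1$ are within $C\zeta$ of $1/3$, and for a given sample they do not depend on $A'$. Each $\sigma^2(A')=w^T\Sigma_S(A')w$ is within $C\zeta$ of $2/3$. For $A'\ne A$ we have $\|\bar v_A-\bar v_{A'}\|\le1$ and $g^T(\bar v_A-\bar v_{A'})\ge1/2$, so
$$\sigma^2(A)-\sigma^2(A')=2\sqrt t\,(w^Te)\,w^T(\bar v_A-\bar v_{A'})\ge2\sqrt t\,(\tfrac13-C\zeta)(\tfrac16-C\zeta)\ge\frac{\sqrt t}{10}.$$
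In this range the derivative of (2.1) with respect to $\sigma^2$ is at least $c$. The errors are again separated by $c\sqrt t$. A tie and $\mathcal G$ occur together with probability at least $1/3$, so (2.3) proves (b). ∎

The families $\mathcal H_j$ can be found greedily. A random $s$-subset of an $r$-set meets a given $s$-subset in more than $s/2$ points with probability at most $2^s(s/r)^{s/2}$. For $r\ge16s$, there is therefore an admissible family $\mathcal H$ with
$$\log|\mathcal H|\ge\frac s2\log\frac r{4s}\ge\frac s4\log\frac rs.\tag{3.3}$$

*3.3. LDA after feature selection.* The following is our main result.

**Theorem 3.3.** *For $n\ge C$ and $2\le k\le p$,*
$$c\min\Big\{1,\frac{k\log(ep/k)}n\Big\}\le R_1(\mathcal F_k)\le R(\mathcal L_k)\le C\min\Big\{1,\frac{k\log(ep/k)}n\Big\}.$$
*Resubstitution achieves the upper bound. In particular, as $n\to\infty$, $R(\mathcal L_p)\to0$ if and only if $p/n\to0$. Under k.a.c.,*
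$$\liminf R_1(\mathcal F_p)\ge c\min(1,J).$$

*Proof.* Half-spaces with at most $k$ nonzero weights cut at most $(ep/k)^k\{em/(k+1)\}^{k+1}$ subsets out of $m\ge k+1$ points. Their Vapnik–Chervonenkis dimension $V$ is thus at most $Ck\log(ep/k)$. For $n_i$ observations, the largest difference between empirical and true probabilities over this class has mean at most $C\sqrt{V/n_i}$ (Vershynin, 2018, Theorem 8.3.23). Its variance is at most $1/n_i$, by the Efron–Stein inequality. This gives the upper bound.

For the lower bound, put $\Lambda=\min\{k\log(ep/k),n\}$, and note that $\Lambda\le p$. Suppose first that $\Lambda$ exceeds a large constant. Take
$$r=\lfloor p/2\rfloor,\qquad s=\lfloor\min(k-1,\ r/16,\ c_0n/2)\rfloor.$$
Whichever term attains the minimum, (3.3) gives a family with $\log|\mathcal H|\ge c_1\Lambda$. Keep $M=\lfloor e^{c_2\Lambda}\rfloor$ of its members, where $c_2=\min(c_1,c_0/2,10^{-5})$, and use them for every $\mathcal H_j$. Then $M\ge16$, $s+\lambda\le c_0n$ and $1+r+L\le p$. Apply Lemma 3.2(b) with $n_*=n$, and fix values of the $t_j$ that achieve at least the average. By (2.2), $R_1(\mathcal F_k)\ge c\Lambda/n$.

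If $\Lambda$ is below that constant, a lower bound $c/n$ suffices. Let the first two features be $x_0$ and $x_0+\sigma z$, with $z$ standard normal and $\sigma^2\in\{1,1+n^{-1/2}\}$. Always select the second feature. The two laws of the sample have Kullback–Leibler divergence at most $1/4$, hence total variation distance less than $0.36$. With probability at least $0.9$, the sample means of the selected feature are within $1/4$ of $\pm1/2$. For such samples, the two values of (2.1) differ by at least $cn^{-1/2}$. Integrating over these samples against the minimum of the two densities gives the bound $c/n$. ∎

*3.4. More features than observations.* The constant in Theorem 3.3 is small, and the selection method searches a long list. When $p$ slightly exceeds $n$, a tie can be produced by symmetry instead.

**Theorem 3.4.** *If $p\ge n+3$ and $\delta>0$, then*
$$R_\delta(\mathcal L_p)\ge\tfrac14\big(\tfrac12-\epsilon_\delta\big)^2.$$
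*The explicit rules* (3.4) *give this bound as $\omega\to\infty$.*

*Proof.* Let $x_0\sim N(\pm\delta/2,1)$, $u\sim N(0,I_{n+1})$ and $y=\beta^Tu+z$, where $z$ is standard normal and $x_0,u,z$ are independent. Let $\beta=\omega\beta_0$, with $\beta_0$ uniform on the unit sphere. Write $U,\mathbf y,\mathbf z$ for the training values and $U^+$ for the pseudo-inverse of $U$. Let $\nu=\nu(U)$ be a unit vector spanning the null space of $U$. The rule is
$$\hat\beta=U^+\mathbf y+\big(\omega^2-\|U^+\mathbf y\|^2\big)_+^{1/2}\nu,\qquad\psi=I\{x_0+\omega^{-1/2}(y-\hat\beta^Tu)\le0\}.\tag{3.4}$$
Its error is $\Phi\{-\delta/(2\sigma)\}$, where $\sigma^2=1+(1+\|\hat\beta-\beta\|^2)/\omega$.

Reflecting $\beta$ in the hyperplane $\nu^\perp$ preserves both the prior and the likelihood. So the sign of $\nu^T\beta$ is uniform and independent of the sample.

Now fix $U,\mathbf z,\beta_0$ with $\nu^T\beta_0\ne0$, and let $\omega\to\infty$. Since $U^+\mathbf y=\beta-(\nu^T\beta)\nu+U^+\mathbf z$, the square root in (3.4) equals $|\nu^T\beta|+O(1)$. Thus $\|\hat\beta-\beta\|$ stays bounded if $\nu^T\beta>0$, and has order $\omega$ otherwise. The error tends to $\epsilon_\delta$ in the first case and to $1/2$ in the second. By bounded convergence, $\mathrm E\,\mathrm{Var}(\epsilon\mid\mathcal X)\to(1/2-\epsilon_\delta)^2/4$. ∎

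*3.5. The mean squared error for arbitrary rules.* We now use channels with several responses. Let $r\le n/2$, and let $\Gamma$ be a $K\times r$ matrix with independent $N(0,1/r)$ entries. Given $\Gamma$, observe $n$ independent copies of
$$u\sim N(0,I_r),\qquad y=\sqrt t\,\Gamma u+z,\qquad z\sim N(0,I_K).\tag{3.5}$$
Let $P_\Gamma$ be their law, let $\bar P$ be its average over $\Gamma$, and put $i_n(\Gamma)=\log(dP_\Gamma/d\bar P)$. We write $i_n$ for the value at the matrix that generated the data. If $\Gamma'$ is a copy of $\Gamma$ independent of the data, then
$$\mathrm E\{e^{i_n(\Gamma')}\mid\text{data}\}=1.\tag{3.6}$$

**Lemma 3.5.** *We have*
$$H(t):=\mathrm E\,i_n=\frac K2\,\mathrm E\log\det\Big(I+\frac trU^TU\Big),\qquad\mathrm{Var}(i_n)\le Kr+\frac{K^2t}4.$$
*If one more observation $(u,y)$ is added, then*
$$i_{n+1}-i_n=\frac K2\log\Big\{1+u^T\Big(\frac rtI+U^TU\Big)^{-1}u\Big\}+\vartheta,\qquad\mathrm E\,\vartheta^2\le K.$$

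*Proof.* Under $\bar P$ and given $U$, the $K$ response vectors are independent $N(0,I+tUU^T/r)$. In an eigenbasis of $UU^T$, $i_n$ is $K/2$ times the log-determinant plus $Kr$ conditionally independent terms $(z_1^2-z_2^2)/2$. In each term $z_1,z_2$ are jointly normal and standard, so the term has mean zero and variance at most one.

Let $l_1,\dots,l_r$ be the eigenvalues of $tU^TU/r$. The gradient of the log-determinant with respect to $U$ has squared norm $(4t/r)\sum_jl_j/(1+l_j)^2\le t$. The Gaussian Poincaré inequality gives the variance bound.

The posterior covariance matrix of each row of $\sqrt t\,\Gamma$ is $(rI/t+U^TU)^{-1}$. The expression in braces is therefore the predictive variance of each new response. The remainder $\vartheta$ is a sum of $K$ terms of the form above, which are independent given $U$ and $u$. ∎

We also use the fact that, with probability tending to one, all eigenvalues of $U^TU$ lie in $[n/20,4n]$ (Vershynin, 2018, Section 7.3).

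**Theorem 3.6.** *Let $\alpha_0=\alpha_1=1/2$ and $\delta>0$. Under k.a.c., for every $J>0$,*
$$\lim R_\delta(\mathcal A)=\big(\tfrac12-\epsilon_\delta\big)^2.$$
*This value is achieved by the constant estimator $1/2$.*

*Proof.* Every classifier has $\epsilon_\delta\le\epsilon\le1-\epsilon_\delta$, which gives the upper bound.

For the lower bound, fix a large $K$ and a small $\eta$. Primed constants and $O(\cdot)$ terms may depend on $J$, $K$ and $\eta$. Put
$$r=\lfloor\min(p,n)/2\rfloor,\qquad t_*=K^{-1/4}r/n,\qquad t_\pm=t_*(1\pm n^{-1/4}),\qquad M=\lceil e^{H(t_*)}\rceil.$$
Draw independent copies $\Gamma_1,\dots,\Gamma_M$ of $\Gamma$. The features are $x_0\sim N(\pm\delta/2,1)$, an independent vector $u$, and $L=\lfloor(p-r-1)/K\rfloor$ blocks
$$y_j=\sqrt{t_j}\,\Gamma_{a_j}u+z_j.$$
The prior makes the $a_j$ independent and uniform. Given $U$ and the matrices, the blocks are independent channels with points $U\Gamma_b^T$.

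We have $H(t_*)\le Knt_*/2=K^{3/4}r/2$. For large $K$, Gaussian tail bounds and a union bound show that, with probability tending to one, all differences $D=\Gamma_a-\Gamma_b$ with $a\ne b$ satisfy
$$K\le\|D\|_F^2\le4K,\qquad\|D\|^2\le CK^{3/4}.\tag{3.7}$$
Here $\|\cdot\|_F$ is the Frobenius norm. With probability tending to one, the channels thus have squared diameter at most $\rho^2=16Kn$.

*Step 1: locating $\tau$.* The eigenvalue bound gives $H'(t)\ge c'n$ on $[0,t_+]$. Also $\mathrm{Var}(i_n)=O(n)$. Put $\gamma=n^{2/3}$. With probability tending to one, $i_n>\log M+2\gamma$ at time $t_+$, and $i_n<\log M-2\gamma$ at time $t_-$.

At either time, let $Q=M^{-1}\sum_be^{i_n(\Gamma_b)}$, so that $\pi_t(a)=e^{i_n}/(MQ)$. By (3.6) and Markov's inequality, $\sum_{b\ne a}e^{i_n(\Gamma_b)}\le Me^\gamma$ with probability tending to one. Hence $\pi_{t_+}(a)\to1$ in probability.

Given the matrices, $Q$ is the density of the data with respect to $\bar P$, so $P(Q<e^{-\gamma})\le e^{-\gamma}$. Hence $\pi_{t_-}(a)\to0$ in probability. The submartingale $\sum_b\pi_t(b)^2$ has mean $\mathrm E\,\pi_t(a)$, and Doob's inequality gives $P(\tau\le t_-)\le4\,\mathrm E\,\pi_{t_-}(a)\to0$.

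Thus the hypotheses of Theorem 3.1 hold, given $U$ and the matrices, with probability tending to one. Here $|\mathcal T|=O(n^{3/4})$, while $L\ge c'n$. By averaging, we can fix matrices satisfying (3.7), and times $t_j=t_*\{1+o(1)\}$, for which an $\eta$-tie occurs with probability tending to one.

*Step 2: the rule.* Let the first tie be at index $b$ in block $j$. Classify a new point by the sign of $x_0$, but reverse the label if
$$\|y_j-\sqrt{t_j}\,\Gamma_bu\|^2>K(1+t_j/2).\tag{3.8}$$
If there is no tie, never reverse. With $f$ the probability of reversal,
$$\epsilon=\epsilon_\delta+(1-2\epsilon_\delta)f.\tag{3.9}$$

The vector in (3.8) is $N(0,I+t_jDD^T)$, where $D=\Gamma_{a_j}-\Gamma_b$. Its squared norm has mean $K$ if $a_j=b$, and mean at least $K(1+t_j)$ otherwise. By (3.7), its variance is at most $4K+Ct_j^2K^{7/4}$. Chebyshev's inequality gives $f\le C_JK^{-1/4}$ if $a_j=b$, and $f\ge1-C_JK^{-1/4}$ otherwise, where $C_J$ depends only on $J$. By (2.2) and (2.3),
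$$\liminf R_\delta(\mathcal A)\ge(\tfrac14-\eta^2)(1-2\epsilon_\delta)^2(1-2C_JK^{-1/4})^2.$$
Let $K\to\infty$ and $\eta\to0$. ∎

*3.6. The first moment for arbitrary rules.* One may ask only that the estimator have the right limiting expectation, as optimally smoothed resubstitution does for LDA. Let $\mathrm{Bias}^*_{\rm known}$ be defined like $\mathrm{Bias}^*$, but with $\Sigma$ fixed and available to the estimator. Recall that estimators take values in $[0,1]$.

**Theorem 3.7.** *We have $\mathrm{Bias}^*_{\rm known}\le C\sqrt p/n$ and $\mathrm{Bias}^*\le Cp/n$. Under k.a.c.,*
$$\lim\mathrm{Bias}^*_{\rm known}=0,\qquad\liminf\mathrm{Bias}^*\ge\frac{\min(1,J)}{2000}.$$
*The lower bound holds at a fixed Mahalanobis distance that depends only on $J$.*

*Proof.* For the upper bounds, set aside one observation of class 0, leaving $m=n_0-1$. If $\Sigma$ is known, draw $m+1$ points from the conditional law of a Gaussian sample of that size given its mean, using the mean of the $m$ remaining points. This law does not involve $\mu_0$. Train the rule on these points and on class 1, and test it on the point set aside.

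The bias for the class-0 error is at most the total variation distance between $N(\mu_0,\Sigma/m)$ and $N(\mu_0,\Sigma/(m+1))$. Their symmetrized Kullback–Leibler divergence is $p/\{2m(m+1)\}$. Apply Pinsker's inequality, and treat class 1 in the same way.

If $\Sigma$ is unknown, we may assume $p\le m/2$, since otherwise the bound is trivial. Condition also on the scatter matrix, using $m/(m-1)$ times the observed one. This matrix has the same mean as the required Wishart matrix with $m$ degrees of freedom. Their log-likelihood ratio is half the log-determinant plus an affine function. With $\Psi$ the digamma function, their symmetrized divergence is therefore
$$\frac12\Big\{\Psi\Big(\frac m2\Big)-\Psi\Big(\frac{m-p}2\Big)-p\log\frac m{m-1}\Big\}\le\frac{Cp^2}{m^2},$$
where we used $\Psi'(x)\le x^{-1}+x^{-2}$. The mean and the scatter matrix are independent, so Pinsker's inequality gives the second bound.

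For the lower bound, use (3.5) with $K=r=\lfloor\{\min(p,n)-1\}/2\rfloor$ and $t=r/n$, together with an independent $x_0\sim N(\pm\delta/2,1)$. Put $\gamma=r^2/(96n)$, which has order $n$. With probability tending to one, $u^T(nI+U^TU)^{-1}u\ge r/(10n)$. Lemma 3.5 then gives
$$P(i_{n+1}\ge i_n+4\gamma)\to1.\tag{3.10}$$
It also gives $\mathrm E\,i_n\ge cr^2$ and $P(|i_n-\mathrm E\,i_n|\le2r)\ge1/2$. Covering this range by intervals of length $2\gamma$, we find $\ell\to\infty$ with
$$P(\ell-3\gamma<i_n\le\ell-\gamma)\ge\frac\gamma{5r}=\frac r{480n}.\tag{3.11}$$

Let $M$ be even with $M\sim e^\ell$, and draw $\Gamma_1,\dots,\Gamma_M$ independently. The rule classifies a new point by the sign of $x_0$. It reverses the label if $i_{n+1}(\Gamma_b)>\ell+\gamma$ for some even $b$, where the new point serves as observation $n+1$.

Let $f_b$ be the overall probability of reversal when $\Gamma_b$ is true. For even $b$, its mean over the matrices is at least $P(i_{n+1}>\ell+\gamma)$. For odd $b$, (3.6) shows that this mean is at most $Me^{-\ell-\gamma}=o(1)$. By (3.10), the quantity $F=M^{-1}\sum_b(-1)^bf_b$ satisfies
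$$\mathrm E\,F\ge\tfrac12P(i_n>\ell-3\gamma)-o(1).\tag{3.12}$$

On the other hand, the signs sum to zero and $|\hat\epsilon-1/2|\le1/2$. So every estimator satisfies
$$\frac1M\sum_b(-1)^b\,\mathrm E_{\Gamma_b}\hat\epsilon\le T:=\frac12\int\Big|\frac1M\sum_b(-1)^be^{i_n(\Gamma_b)}\Big|\,d\bar P.$$
Split each exponential according to whether $i_n(\Gamma_b)>\ell-\gamma$. The large parts contribute at most $\frac12P(i_n>\ell-\gamma)$ to $\mathrm E\,T$. For fixed data, the small parts are independent and identically distributed, with second moment at most $e^{\ell-\gamma}$ by (3.6). Their signed average has mean zero and variance at most $e^{\ell-\gamma}/M=o(1)$. Hence
$$\mathrm E\,T\le\tfrac12P(i_n>\ell-\gamma)+o(1).\tag{3.13}$$

By (3.11)–(3.13), some choice of matrices has $F-T\ge r/(960n)-o(1)$. Using (3.9) and $F\le1/2$, every estimator then satisfies
$$\max_b|\mathrm E_{\Gamma_b}(\epsilon-\hat\epsilon)|\ge(1-2\epsilon_\delta)F-T\ge\frac r{960n}-\epsilon_\delta-o(1).$$
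Since $r/n\to\min(1,J)/2$, a large fixed $\delta$ gives the result. ∎

## 4 How much must be known about the covariance matrix?

*4.1. Structured covariance matrices.* Let $G$ be a known directed acyclic graph on the features, with $|G|$ edges. Let $\Theta_G$ be the model in which the class means are arbitrary, and each centred feature is a linear combination of its centred parents plus independent Gaussian noise. The coefficients and noise variances are unknown and common to the classes. The empty graph gives diagonal covariance matrices, and after whitening it covers the case of a known $\Sigma$. A complete graph gives all covariance matrices.

Take $n_0=n_1=\nu$. Choose an arbitrary rule for each $\nu$, with true error $\epsilon_\nu$, and define
$$\bar R(G)=\sup_{\text{rules}}\ \inf_{(\hat\epsilon_\nu)}\ \sup_{\theta\in\Theta_G}\ \frac1N\sum_{\nu=N}^{2N-1}\mathrm E_\theta(\hat\epsilon_\nu-\epsilon_\nu)^2.$$
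Each $\hat\epsilon_\nu$ uses only the sample on which the corresponding rule was trained.

*4.2. The threshold.*

**Theorem 4.1.** *Let $N\ge\max(p,4)$. Then*
$$\bar R(G)\le C\,\frac{\sqrt{p+|G|}}N,\qquad\text{and}\qquad\bar R(G)\ge c\,\frac{|G|}{pN}\quad\text{if }|G|\ge Cp.$$
*In particular, for an unrestricted covariance matrix and $p\ge C$, $\bar R(G)$ has order $p/N$. If $N\to\infty$ and $p/N$ has a positive limit, then $\bar R(G)\to0$ if and only if $|G|=o(p^2)$.*

*Proof.* The sequences $(\hat\epsilon_\nu)$ form a convex weak-* compact subset of a product of $L^\infty$ spaces. For each $\theta$ the risk is convex and lower semicontinuous on this set. By the minimax theorem (Fan, 1953), it suffices to bound the Bayes risk of an arbitrary finitely supported prior. The Bayes estimator is the posterior mean of the error, as in Dalton and Dougherty (2011).

Let $V_1,V_2,\dots$ be pairs, independent given $\theta$, each holding one observation from each class. Put $\mathcal X_\nu=(V_1,\dots,V_\nu)$. Let $\phi(V)\in[0,1]$ be the $\alpha$-weighted loss on the pair $V$ of the classifier trained on $\mathcal X_\nu$. Then
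$$\mathrm{Var}(\epsilon_\nu\mid\mathcal X_\nu)=\mathrm{Cov}\{\phi(V_{\nu+1}),\phi(V_{\nu+2})\mid\mathcal X_\nu\}.$$
This covariance is at most the total variation distance between the conditional joint law of the two pairs and the product of its marginals. Write $\mathrm I$ for mutual information, and put $h_\nu=\mathrm I(\theta;V_{\nu+1}\mid\mathcal X_\nu)$. The chain rule and conditional independence give
$$\mathrm I(V_{\nu+1};V_{\nu+2}\mid\mathcal X_\nu)=h_\nu-h_{\nu+1}.$$
By the Pinsker and Jensen inequalities,
$$\frac1N\sum_{\nu=N}^{2N-1}\mathrm E\,\mathrm{Var}(\epsilon_\nu\mid\mathcal X_\nu)\le\frac1N\sum_{\nu=N}^{2N-1}\sqrt{h_\nu-h_{\nu+1}}\le\sqrt{\frac{h_N}N}.\tag{4.1}$$

The posterior predictive density minimizes the average Kullback–Leibler risk, and that minimum is $h_N$. We may therefore bound $h_N$ by the risk of any predictive density. Regress each feature on its $d$ parents and the two class indicators, and plug in the fitted coefficients and the unbiased residual variance $\hat\sigma^2$.

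The residual degrees of freedom are $f=2N-2-d\ge N-1$. We have $\mathrm E\log(\hat\sigma^2/\sigma^2)\le0$ and $\mathrm E(\sigma^2/\hat\sigma^2)=f/(f-2)$, and $\hat\sigma^2$ is independent of the fitted coefficients. A new point has expected leverage $1/N+(1+1/N)d/(f-1)$. For each class, the feature thus contributes at most
$$\frac12\Big[\frac f{f-2}\Big\{1+\frac1N+\Big(1+\frac1N\Big)\frac d{f-1}\Big\}-1\Big]\le\frac{C(1+d)}N$$
to the risk. Summing over features gives $h_N\le C(p+|G|)/N$, and (4.1) proves the upper bound.

For the lower bound, split the features into two parts so that at least $|G|/4$ edges lead from the first to the second. A random split achieves this on average. Put $d=|G|/(8p)$. Vertices of the second part with fewer than $d$ parents in the first receive at most $|G|/8$ of these edges. So at least $d$ vertices of the second part have $d$ or more such parents.

Use the first part as the predictors. Use one of these vertices as $x_0$, and $L$ others as the responses. Take $s=\lfloor c_3d\rfloor$ and $M=\lfloor e^{c_4d}\rfloor$, choosing first $c_3$ and then $c_4$ small. For $d\ge C$ we have $M\ge16$, $L\le d-1$ and $s+\lambda\le2c_0N$. By (3.3), each $\mathcal H_j$ can be chosen inside the parent set of $y_j$. Model (3.1) then lies in $\Theta_G$.

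Lemma 3.2(a), with $n_*=2N$, applies to all $\nu\in[N,2N)$ with the same distribution of the $t_j$. Average over $\nu$, and then fix values of the $t_j$ that achieve at least the average. This gives $\bar R(G)\ge cd/N$. ∎

## 5 Examples and discussion

*5.1. The size of the bounds.* Take $\delta^2=4$ and equally likely classes, so that the Bayes error is about $0.159$. Zollanvari and Genton (2013) used this distance in their examples. If $p\ge n+3$, Theorem 3.4 gives a linear rule for which every estimator has worst-case root mean squared error at least $0.17$. The sample does not reveal whether the classifier is nearly optimal or close to chance. For arbitrary rules, Theorem 3.6 gives the limit $0.341$, even with a thousand observations per feature.

*5.2. Discussion.* The critical role of $p\asymp n$ has a simple explanation. A regression on about $p$ predictors can hide an ambiguity of size $\sqrt{p/n}$ in the error rate. At a typical signal strength, its posterior is tied with probability about $1/p$. An unrestricted covariance matrix contains about $p$ such regressions, so one of them is likely to be tied. A rule can find that regression from the data and base its classifier on it.

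Theorems 3.6 and 4.1 are compatible. When $p/n$ is small, every sequence of rules has estimators that, for each distribution, are accurate at most sample sizes. At a prescribed sample size they can fail completely for some distributions. The averaging in Theorem 4.1 therefore cannot be dropped for an unrestricted covariance matrix.

Theorem 3.7 is also compatible with the unbiasedness of leave-one-out. That estimator targets a classifier trained on $n-1$ points. In the Kolmogorov limit with $\Sigma$ unknown, a single observation can change the probability of a correct decision by a constant.

## 6 Conclusion

With an unknown covariance matrix, all linear rules admit uniformly consistent error estimators exactly when $p=o(n)$. The failure under Kolmogorov conditions already occurs for ordinary LDA after feature selection, and no choice of smoothing, resampling or analytic correction removes it. Consistency results in this regime must restrict either the rule or the class of distributions.

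Our unfavourable rules are built to exploit ties, and apart from (3.4) they are not computationally efficient in the Kolmogorov regime. We have not shown that a standard selection method, such as best-subset search, suffers from the same obstruction. That question remains open, as does the exact value of the minimax risk for linear rules as a function of $J$.
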